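# Solution sets and Lagrange multipliers of nonsmooth quasiconvex infinite programs

Claude

*Autonomous unpublished manuscript*

**Abstract** We study infinite programs on a locally convex space in which each function is either convex, or locally Lipschitz and quasiconvex. Suppose that the Karush–Kuhn–Tucker conditions hold at one point and that no nonconvex function occurring in them is Clarke stationary there. We show that the subgradients in these conditions, divided by positive concave weights, are subgradients at every solution. This gives a multiplier at each solution and characterizations of the solution set that contain the theorem of Son and Dinh for convex programs. The weights can be taken affine if the nonconvex functions are regular on the solution set, or if this set has dimension at most one, but not in general. For convex constraints and a regular objective without stationary solutions, the support function of the multiplier set is jointly quasiconvex in the solution and the direction. Among maps from an open convex subset of $\mathbb R^n$ to the nonempty compact convex subsets of $\mathbb R^m_+\setminus\{0\}$, this property characterizes the multiplier maps of such programs.

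**Keywords** Infinite programs · Quasiconvex functions · Solution sets · Lagrange multipliers · Clarke subdifferential

**Mathematics Subject Classification** 90C26 · 90C34 · 90C46 · 49J52

## 1 Introduction

This paper concerns the problem

$$
\begin{array}{lll}
\text{(P)} & \text{Minimize} & f(x)\\
& \text{subject to} & f_t(x)\le 0,\quad t\in T,\\
& & x\in C,
\end{array}
$$

on a real locally convex Hausdorff space $X$. The set $C$ is convex and the index set $T$ is arbitrary. We assume throughout that each of the functions $f,f_t:X\to\mathbb R\cup\{+\infty\}$ is either convex, or quasiconvex and locally Lipschitz on an open domain. We write $f_0:=f$, where $0\notin T$, and denote the solution set by $S$.

Mangasarian (1988) showed that the solution set of a convex program can be described by first-order data at a single solution. Burke and Ferris (1991) treated extended-valued objectives, and Jeyakumar et al. (2004) brought in Lagrange multipliers. For convex problems of the form (P), Son and Dinh (2008, Theorem 3.1) proved the following. If $\lambda$ is a multiplier at a solution $z$, then $S$ consists of the feasible points $x$ such that $f_t(x)=0$ whenever $\lambda_t>0$, and $\langle u,x-z\rangle=0$ for some $u\in\partial f(x)\cap\partial f(z)$.

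Later work weakened the convexity assumption. Pseudoconvex and semi-convex problems were studied by Lalitha and Mehta (2009), Kim and Son (2011), Castellani and Giuli (2012), and Son and Kim (2014). Penot (2003) and Suzuki and Kuroiwa (2015) treated quasiconvex objectives by means of subdifferentials designed for quasiconvex analysis, such as that of Greenberg and Pierskalla (1973). The closest results are due to Ivanov (2013, 2018). He proved that the gradient of a continuously differentiable quasiconvex objective either vanishes on all of $S$, or is nonzero with constant direction on $S$. From this he derived multiplier characterizations for finitely many differentiable constraints. For recent optimality conditions in quasiconvex infinite programming, see Caro et al. (2026).

Without convexity, two solutions may have no common subgradient and no common multiplier. To our knowledge, the works above do not determine how the lengths of the subgradients, and hence the multipliers, vary over $S$. We address this question for nonsmooth data.

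Our main result is Theorem 3.1. It starts from the Karush–Kuhn–Tucker (KKT) conditions at one point $z$, with multiplier $\lambda$ and subgradients $u_i\in\partial f_i(z)$. It assumes that $0\notin\partial f_i(z)$ for the nonconvex functions involved. The conclusion is that there are positive **concave** functions $\rho_i$ on $S$ with

$$
u_i\in\rho_i(x)\,\partial f_i(x)\qquad\text{for all }x\in S.
$$

Hence $(\lambda_t\rho_t(x)/\rho_0(x))_t$ is a multiplier at $x$, and characterizations of $S$ follow. No differentiability, regularity or pseudoconvexity is needed. The weight $\rho_i$ can be taken **affine** if $f_i$ is regular on $S$ or if $\dim S\le1$. It is the **constant** $1$ if $f_i$ is convex, which recovers the theorem of Son and Dinh. Examples show that "affine" cannot be improved to "constant", that "concave" cannot be improved to "affine" when $\dim S=2$, and that the assumption at $z$ cannot be dropped.

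Under regularity and nonstationarity on $S$, we also compare the whole multiplier sets at different solutions (Theorem 4.1). For convex constraints, the resulting quasiconvexity property has a converse for compact multiplier sets in finite dimensions (Theorem 4.2).

Two known facts lie behind our key step, Lemma 3.2. The upper Dini derivative of a quasiconvex function is quasiconvex in the direction (Crouzeix 1981). In convex free boundary problems, the reciprocal of the gradient norm of a capacitary potential is convex along flat parts of the outer boundary (see Feldman and Požár 2024, and the references there).

Section 2 collects notation and a preliminary lemma. Section 3 contains the main theorem, the examples, and a characterization by minimizing sequences. Section 4 deals with the multiplier sets of regular programs.

## 2 Preliminaries

We write $X^*$ for the topological dual of $X$, and $N_D(x)$ for the normal cone to a convex set $D$ at $x\in D$. The set of finitely supported nonnegative families $\lambda=(\lambda_t)_{t\in T}$ is $\mathbb R_+^{(T)}$, and $T(\lambda):=\{t\mid\lambda_t>0\}$. A function is *quasiconvex* if its sublevel sets are convex. A real function on a convex set is *affine* if it is both convex and concave; no continuity is implied.

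We call $g:X\to\mathbb R\cup\{+\infty\}$ *locally Lipschitz* if each $x\in\operatorname{dom}g$ has a neighbourhood on which $g$ is finite and $|g(y)-g(y')|\le p(y-y')$ for some continuous seminorm $p$. For such $g$ and $x$, put

$$
g^+(x;d):=\limsup_{s\downarrow0}\frac{g(x+sd)-g(x)}{s},\qquad
g^\circ(x;d):=\limsup_{y\to x,\ s\downarrow0}\frac{g(y+sd)-g(y)}{s}.
$$

Both are finite and positively homogeneous in $d$. The definitions give

$$
g^+(x;d)\le g^\circ(x;d)\le p(d),\qquad g^+(x;e+d)\le g^+(x;e)+g^\circ(x;d).\tag{1}
$$

The function $g^\circ(x;\cdot)$ is continuous and sublinear. It is the support function of the *Clarke subdifferential* $\{v\in X^*\mid v\le g^\circ(x;\cdot)\}$. We call $g$ *regular* at $x$ if $g^+(x;\cdot)=g^\circ(x;\cdot)$. This holds whenever $g$ is regular in the sense of Clarke (1983).

The symbol $\partial g$ denotes the convex subdifferential if $g$ is convex, and the Clarke subdifferential if $g$ is locally Lipschitz. The two agree when both apply, and both are empty outside $\operatorname{dom}g$.

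Let $g$ be locally Lipschitz, $x\in\operatorname{dom}g$ and $0\notin\partial g(x)$. Then $g^\circ(x;e)<-1$ for some $e\in X$. Hence there are a neighbourhood $W\subset\operatorname{dom}g$ of $x$ and $s_0>0$ such that

$$
g(y+se)\le g(y)-s\qquad\text{for all }y\in W,\ 0<s<s_0.\tag{2}
$$

The following auxiliary set lets us treat both types of functions together.

**Definition 2.1** For $x\in\operatorname{dom}g$, let $\Gamma g(x)$ be the set of all $v\in X^*$ with these two properties.

- (G1) $g(y)\ge g(x)$ for all $y\in X$ with $\langle v,y-x\rangle\ge0$.
- (G2) There are $c>0$ and an open neighbourhood $V$ of $x$ such that $g(y)\ge g(x)+c\langle v,y-x\rangle$ for all $y\in V$ with $\langle v,y-x\rangle>0$.

Property (G1) alone defines the Greenberg–Pierskalla subdifferential. Part (ii) of the next lemma is essentially known (cf. Aussel et al. 1994).

**Lemma 2.1** *Let $v\in\partial g(x)$.*

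(i) *If $g$ is convex, then $v\in\Gamma g(x)$.*

(ii) *If $g$ is locally Lipschitz and quasiconvex and $v\ne0$, then* (G1) *holds.*

(iii) *If $g$ is locally Lipschitz and quasiconvex and $0\notin\partial g(x)$, then $v\in\Gamma g(x)$.*

*Proof* Part (i) follows from the subgradient inequality.

(ii) Let $g(y)<g(x)$. By continuity, $g(x'+y-x)<g(x')$ for all $x'$ near $x$. Quasiconvexity gives $g(x'+s(y-x))\le g(x')$ for these $x'$ and all $s\in[0,1]$. Therefore $\langle v,y-x\rangle\le g^\circ(x;y-x)\le0$. This holds on the open set $\{y\mid g(y)<g(x)\}$. Since $v\ne0$, we get $\langle v,y-x\rangle<0$ on that set, which is (G1).

(iii) Property (G1) holds by (ii). Take $e,W,s_0$ as in (2), and put $\kappa:=-\langle v,e\rangle>1$. Let $y\in W$ satisfy $0<\langle v,y-x\rangle<\kappa s_0$, and set $s:=\langle v,y-x\rangle/\kappa$. Then $\langle v,y+se-x\rangle=0$, so (G1) and (2) give

$$
g(x)\le g(y+se)\le g(y)-s.
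$$

Thus (G2) holds with $c=1/\kappa$. □

## 3 Characterizations of the solution set of (P)

Let $A$ be the feasible set of (P), so that $S$ is the set of minimizers of $f$ on $A\cap\operatorname{dom}f$. Both $A$ and $S$ are convex. For $x\in A$, let $M(x)$ be the set of *Lagrange multipliers* at $x$, that is, of all $\lambda\in\mathbb R_+^{(T)}$ with

$$
0\in\partial f(x)+\sum_{t\in T(\lambda)}\lambda_t\partial f_t(x)+N_C(x),\qquad f_t(x)=0\quad\text{for all }t\in T(\lambda).
$$

We need three lemmas. The first moves an element of $\Gamma g$ from one point to another.

**Lemma 3.1** *Let $g$ be quasiconvex, $v\in\Gamma g(z)$ and $g(x)\le g(z)$. Then $\langle v,x-z\rangle\le0$. If $\langle v,x-z\rangle=0$, then $g(x)=g(z)$ and $v\in\Gamma g(x)$.*

*Proof* Take $c$ and $V$ from (G2) at $z$. Choose $\theta\in(0,1]$ with $z+\theta(x-z)\in V$. The set $V':=z+\theta^{-1}(V-z)$ is an open neighbourhood of $x$. For $y\in V'$ with $\langle v,y-z\rangle>0$, we have

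$$
g(z)<g(z)+c\theta\langle v,y-z\rangle\le g\big(z+\theta(y-z)\big)\le\max\{g(z),g(y)\}.
$$

Hence, for such $y$,

$$
g(y)\ge g(z)+c\theta\langle v,y-z\rangle.\tag{3}
$$

If $\langle v,x-z\rangle$ were positive, (3) with $y=x$ would contradict $g(x)\le g(z)$.

Suppose that $\langle v,x-z\rangle=0$. Then (G1) at $z$ gives $g(x)=g(z)$, so (G1) also holds at $x$. Moreover, (3) is (G2) at $x$. □

The second lemma identifies multiples of $v$ that are Clarke subgradients.

**Lemma 3.2** *Let $g$ be locally Lipschitz, quasiconvex, and constant on a convex set $F\subset\operatorname{dom}g$. Let $v\ne0$ belong to $\Gamma g(x)$ for every $x\in F$. For $x\in F$, define*

$$
a(x):=\sup\{\langle v,d\rangle\mid g^+(x;d)\le1\},\qquad
b(x):=\inf\{-\langle v,d\rangle\mid g^+(x;d)\le-1\},
$$

*with $\inf\emptyset=+\infty$, and*

$$
K(x):=\big\{r\in\mathbb R\mid\min\{a(x),b(x)\}\le r\le\max\{a(x),b(x)\}\big\}.\tag{4}
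$$

*Then the following hold.*

(i) *$a:F\to(0,+\infty)$ is concave and $b:F\to(0,+\infty]$ is convex.*

(ii) *$v\in r\,\partial g(x)$ for all $x\in F$ and $r\in K(x)$.*

(iii) *If $g^+(x;\cdot)$ is convex, then $a(x)\le b(x)$.*

(iv) *If $g$ is regular at $x$, $r>0$ and $v\in r\,\partial g(x)$, then $a(x)\le r\le b(x)$.*

(v) *If $0\notin\partial g(x)$, then $b$ is finite on a neighbourhood of $x$ in $F$.*

*Proof* (i) Let $x,x'\in F$, $d,d'\in X$ and $\theta\in(0,1)$. Apply quasiconvexity to the points $x+sd$ and $x'+sd'$. Subtract the common value of $g$ on $F$, divide by $s$, and take upper limits. This gives

$$
g^+\big(\theta x+(1-\theta)x';\,\theta d+(1-\theta)d'\big)\le\max\{g^+(x;d),g^+(x';d')\}.
$$

So the sets $\{(x,d)\in F\times X\mid g^+(x;d)\le\pm1\}$ are convex. It follows that $a$ is concave and $b$ is convex.

To check the ranges, fix $x\in F$, write $q:=g^+(x;\cdot)$, and choose $h$ with $\langle v,h\rangle=1$. By (G2),

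$$
q(d)\ge c\langle v,d\rangle>0\qquad\text{whenever }\langle v,d\rangle>0.\tag{5}
$$

Thus $a(x)\le1/c$. Since $q(\varepsilon h)\le1$ for small $\varepsilon>0$, we also have $a(x)>0$.

Now let $q(d)\le-1$. By (G1), $\beta:=-\langle v,d\rangle$ is positive and $q(d+\beta h)\ge0$. By (1), $0\le-1+\beta p(h)$. Since $p(h)\ge q(h)>0$, we obtain $b(x)\ge1/p(h)>0$.

(ii) Keep $x$ fixed, and write $a,b$ for $a(x),b(x)$. By (5) and homogeneity,

$$
\langle v,d\rangle\le a\,q(d)\qquad\text{whenever }\langle v,d\rangle>0.\tag{6}
$$

Let $d\in X$ be arbitrary. Choose $k>0$ with $ka+\langle v,d\rangle>0$. Choose $e_n$ with $q(e_n)\le1$ and $\langle v,e_n\rangle\to a$. For large $n$, (6) and (1) give

$$
k\langle v,e_n\rangle+\langle v,d\rangle\le a\,q(ke_n+d)\le ak+a\,g^\circ(x;d).
$$

In the limit, $\langle v,d\rangle\le a\,g^\circ(x;d)$. Hence $v/a\in\partial g(x)$.

Suppose that $b<+\infty$. Then

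$$
\langle v,d\rangle\le b\,q(d)\qquad\text{whenever }\langle v,d\rangle\le0.\tag{7}
$$

Indeed, this is trivial if $q(d)\ge0$. Otherwise it follows by using $d/|q(d)|$ in the definition of $b$.

For arbitrary $d$, choose $k>0$ with $-kb+\langle v,d\rangle<0$. Choose $e_n$ with $q(e_n)\le-1$ and $\langle v,e_n\rangle\to-b$. For large $n$, (7) and (1) give

$$
k\langle v,e_n\rangle+\langle v,d\rangle\le b\,q(ke_n+d)\le-bk+b\,g^\circ(x;d).
$$

Passing to the limit shows that $v/b\in\partial g(x)$.

If $b=+\infty$, then $q\ge0$, and so $0\in\partial g(x)$. In both cases, (ii) follows from the convexity of $\partial g(x)$.

(iii) Let $q(d)\le1$ and $q(e)\le-1$. Since $q$ is sublinear, $q(d+e)\le0$. Then (5) gives $\langle v,d\rangle\le-\langle v,e\rangle$. Hence $a\le b$.

(iv) Here $\langle v,d\rangle\le r\,q(d)$ for all $d$, which gives both inequalities.

(v) By (2), $g^+(y;e)\le-1$ for all $y\in W$. □

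The third lemma selects an affine function from the intervals $K(x)$. Its first case is a form of the sandwich theorem. Its second case uses the classical Helly argument for lines meeting a family of parallel segments.

**Lemma 3.3** *Let $F\subset X$ be convex, $a:F\to(0,+\infty)$ concave, and $b:F\to(0,+\infty]$ convex. Suppose that $b$ is finite on a neighbourhood in $F$ of some $z\in F$, and define $K$ by* (4). *If $a\le b$ on $F$, or if $\dim F\le1$, then there is an affine function $\ell$ on $F$ with $\ell(x)\in K(x)$ for all $x\in F$.*

*Proof* Assume first that $a\le b$. For each $x\in F$, choose $\theta_x\in(0,1]$ such that $b$ is finite at $\hat x:=z+\theta_x(x-z)$. Put

$$
B(x):=\min\{b(x),\,b(\hat x)/\theta_x\}<+\infty.
$$

Let $Q\subset F$ be a polytope containing $z$. As $b$ is finite near $z$, the sets $Q$ and $Q\cap\operatorname{dom}b$ have the same affine hull, so their relative interiors meet. By Fenchel's duality theorem (Rockafellar 1970, Theorem 31.1), a proper concave function lying below a proper convex function in finite dimensions is separated from it by an affine function, provided the relative interiors of their domains meet. So there is an affine $\ell_Q$ with $a\le\ell_Q\le b$ on $Q$. For $x\in Q$,

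$$
\theta_x\ell_Q(x)\le\theta_x\ell_Q(x)+(1-\theta_x)\ell_Q(z)=\ell_Q(\hat x)\le b(\hat x).
$$

Thus $a\le\ell_Q\le B$ on $Q$. In particular, $a\le B$ on $F$.

The product $\prod_{x\in F}[a(x),B(x)]$ is compact. For each $Q$, its elements that are affine on $Q$ form a nonempty closed subset. These subsets have the finite intersection property, because the convex hull of finitely many polytopes is a polytope. Any common element is the required $\ell$.

Now assume that $\dim F=1$, the case of a point being trivial. The affine functions on $F$ form a plane, in which the sets $E_x:=\{\ell\mid\ell(x)\in K(x)\}$ are closed and convex.

Take three distinct points of $F$, labelled so that $x_2=\theta x_1+(1-\theta)x_3$ with $0<\theta<1$. Consider

$$
\Delta(r):=\theta r_1+(1-\theta)r_3-r_2,\qquad r\in K(x_1)\times K(x_2)\times K(x_3).
$$

For $r_j=a(x_j)$ we have $\Delta\le0$. If $b(x_1)$ and $b(x_3)$ are finite, then so is $b(x_2)$, and $r_j=b(x_j)$ gives $\Delta\ge0$. Otherwise $K(x_1)$ or $K(x_3)$ is unbounded above, and so is $\Delta$. In either case $\Delta$ has a zero, which means that $E_{x_1}\cap E_{x_2}\cap E_{x_3}\ne\emptyset$.

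By Helly's theorem in the plane, the sets $E_x$ have the finite intersection property. The set $E_x\cap E_y$ is compact if $x\ne y$ and $b(x),b(y)$ are finite, and such a pair exists. Therefore $\bigcap_{x\in F}E_x\ne\emptyset$. □

We can now prove the main result.

**Theorem 3.1** *Let $z\in A$, $\lambda\in\mathbb R_+^{(T)}$ and $I:=\{0\}\cup T(\lambda)$. Let $u_i\in\partial f_i(z)$, $i\in I$, and $w\in N_C(z)$ satisfy*

$$
u_0+\sum_{t\in T(\lambda)}\lambda_tu_t+w=0,\qquad f_t(z)=0\quad\text{for all }t\in T(\lambda).\tag{8}
$$

*Assume that*

$$
0\notin\partial f_i(z)\quad\text{for each }i\in I\text{ such that }f_i\text{ is not convex}.\tag{9}
$$

*Then $z\in S$, and the following hold.*

(a) *There are concave functions $\rho_i:S\to(0,+\infty)$, $i\in I$, with $\rho_i\equiv1$ whenever $f_i$ is convex, such that for all $x\in S$ and $i\in I$,*

$$
f_i(x)=f_i(z),\qquad\langle u_i,x-z\rangle=0,\qquad u_i\in\rho_i(x)\,\partial f_i(x),\qquad w\in N_C(x).\tag{10}
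$$

*In particular, each $x\in S$ has a multiplier $\lambda(x)\in M(x)$ with support $T(\lambda)$, given by*

$$
\lambda_t(x)=\lambda_t\,\frac{\rho_t(x)}{\rho_0(x)},\qquad t\in T(\lambda).\tag{11}
$$

(b) *For a nonconvex $f_i$, the weight $\rho_i$ can be taken affine if $f_i^+(x;\cdot)$ is convex for every $x\in S$. This holds in particular if $f_i$ is regular or Gâteaux differentiable at each point of $S$. If $\dim S\le1$, all weights can be taken affine without this assumption.*

(c) *$S=S_1=\bar S_1$, where*

$$
\begin{aligned}
S_1:=\{x\in A\mid{}&\langle u_0,x-z\rangle=0,\ \ u_0\in r\,\partial f(x)\text{ for some }r>0,\\
&f_t(x)=0\text{ for all }t\in T(\lambda)\},\\[2pt]
\bar S_1:=\{x\in A\mid{}&\langle u,z-x\rangle\ge0\text{ for some }u\in\partial f(x),\\
&\text{with }u\ne0\text{ if }f\text{ is not convex}\}.
\end{aligned}
$$

*Proof* By Lemma 2.1 and (9), $u_i\in\Gamma f_i(z)$ for all $i\in I$. We first adapt the sign argument of Son and Dinh.

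Let $x\in A$. For $t\in T(\lambda)$ we have $f_t(x)\le0=f_t(z)$, so Lemma 3.1 gives $\langle u_t,x-z\rangle\le0$. Also $\langle w,x-z\rangle\le0$. By (8),

$$
\langle u_0,x-z\rangle+\sum_{t\in T(\lambda)}\lambda_t\langle u_t,x-z\rangle+\langle w,x-z\rangle=0.\tag{12}
$$

Hence $\langle u_0,x-z\rangle\ge0$, and (G1) gives $f(x)\ge f(z)$. So $z\in S$.

If $x\in S$, then Lemma 3.1 applies to $f$ as well. All terms in (12) are then nonpositive, so they all vanish. From $\langle w,x-z\rangle=0$ we get $w\in N_C(x)$. Lemma 3.1 gives

$$
f_i(x)=f_i(z),\qquad u_i\in\Gamma f_i(x)\qquad\text{for all }x\in S,\ i\in I.\tag{13}
$$

(a) If $f_i$ is convex, then for $x\in S$ and $y\in X$,

$$
f_i(y)-f_i(x)=f_i(y)-f_i(z)\ge\langle u_i,y-z\rangle=\langle u_i,y-x\rangle.
$$

So we may take $\rho_i\equiv1$.

If $f_i$ is not convex, then $u_i\ne0$ by (9). By (13), Lemma 3.2 applies with $(g,F,v)=(f_i,S,u_i)$. Denote the resulting objects by $a_i,b_i,K_i$. By parts (i) and (ii) of that lemma, $\rho_i:=a_i$ has the required properties.

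Dividing the first equation in (8) by $\rho_0(x)$ now shows that (11) is a multiplier at $x$.

(b) Let $f_i$ be nonconvex. By (9) and Lemma 3.2(v), $b_i$ is finite near $z$ in $S$. If all the functions $f_i^+(x;\cdot)$, $x\in S$, are convex, then $a_i\le b_i$ by Lemma 3.2(iii). In this case, and also when $\dim S\le1$, Lemma 3.3 gives an affine $\rho_i$ with $\rho_i(x)\in K_i(x)\subset(0,+\infty)$. It satisfies (10) by Lemma 3.2(ii).

(c) Part (a) gives $S\subset S_1$. Taking $u=u_0/r$ and using (9) gives $S_1\subset\bar S_1$. If $x\in\bar S_1$, then $f(z)\ge f(x)$ by Lemma 2.1(i) or (ii), so $x\in S$. □

*Remark 3.1* If all data are convex, then (9) is void, and (10) gives $u_0\in\partial f(x)\cap\partial f(z)$ for every $x\in S$. Both sets in Theorem 3.1 of Son and Dinh (2008) therefore lie between $S$ and our $\bar S_1$, and their theorem follows.

For nonconvex data, a common subgradient and a common multiplier still exist if $S$ is an affine subspace, since a positive concave function on an affine subspace is constant.

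The next examples mark the limits of the theorem. In the first, arbitrary positive affine weights occur.

*Example 3.1* Let $F\subset\mathbb R^n$ be nonempty and convex, and let $\ell_0,\dots,\ell_m$ be affine functions on $\mathbb R^n$ that are positive on $F$. Put $C:=F\times\mathbb R^m$ and

$$
f(x,y):=\frac{y_1+\dots+y_m}{\ell_0(x)},\qquad f_t(x,y):=-\frac{y_t}{\ell_t(x)},\quad t=1,\dots,m.
$$

Each function is set to $+\infty$ where its denominator is not positive. These functions are quasiconvex and smooth on their domains, and $S=F\times\{0\}$. The only multiplier at $(x,0)$ is $(\ell_t(x)/\ell_0(x))_t$, and (10) forces $\rho_i$ to be proportional to $\ell_i$.

For $n=m=1$, $F=[1,2]$, $\ell_0(x)=x$ and $\ell_1\equiv1$, no two solutions share a subgradient of $f$ or a multiplier.

*Example 3.2* Without regularity, (b) can fail when $\dim S=2$. For $x\in\mathbb R^2$ with Euclidean norm $|x|<2$, put $a(x):=5-x_1^2$ and $b(x):=4+x_2^2$. Define

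$$
f(x,y):=\begin{cases}y/a(x),&y\ge0,\\ y/b(x),&y<0,\end{cases}
$$

and $f(x,y):=+\infty$ for $|x|\ge2$. This function is locally Lipschitz. Within its domain, its sublevel set at level $\beta$ is $\{y\le\beta a(x)\}$ if $\beta\ge0$, and $\{y\le\beta b(x)\}$ if $\beta<0$. So it is quasiconvex.

Take $C:=\{|x|\le1\}\times\mathbb R$ and the constraint $-y\le0$. Then $S=\{|x|\le1\}\times\{0\}$ and

$$
\partial f(x,0)=\{0\}\times\operatorname{conv}\{1/a(x),1/b(x)\}.
$$

Thus (8) and (9) can be satisfied at every solution.

On the unit circle we have $a=b$, and the unique multiplier is $1/(4+x_2^2)$. It equals $1/4$ at $x=(\pm1,0)$ and $1/5$ at $x=(0,\pm1)$. A quotient of positive affine functions with these values would equal both $1/4$ and $1/5$ at the origin. Hence affine weights do not exist.

*Example 3.3* Assumption (9) cannot be weakened to $u_i\ne0$. On $C=\mathbb R^2$, minimize

$$
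f(x,y):=\max\big\{\min\{y+x^2,0\},\,y^3\big\}\qquad\text{subject to }-y\le0.
$$

The function $f$ is locally Lipschitz. It is quasiconvex, being a maximum of two nondecreasing transforms of convex functions. It equals $y^3$ on the feasible set, so $S=\mathbb R\times\{0\}$.

On the open set $\{y^3<y+x^2<0\}$, whose closure contains $z=(0,0)$, the gradient of $f$ is $(2x,1)$. Hence $(0,1)\in\partial f(z)$, and (8) holds with $u_0=(0,1)$ and $\lambda=1$. Near any other solution, $f=\max\{0,y^3\}$, so $\partial f=\{0\}$ at that solution. Both (a) and (c) fail.

*Remark 3.2* The standing assumptions also matter.

First, let $f$ be locally Lipschitz with convex domain and no stationary points, and suppose that $f$ is not quasiconvex. There is a segment $C$, with direction $d$, on which $f$ is nonconstant and attains its maximum at a relative interior point $x$. Then $f^\circ(x;\pm d)\ge0$, so some $u\in\partial f(x)$ vanishes on $d$. With $T=\emptyset$, we get $x\in\bar S_1\setminus S$ for every choice of $z\in S$.

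Second, local Lipschitz continuity cannot be replaced by lower semicontinuity in (a). Let $f(x,y):=ye^x$ for $y\le0$ and $f(x,y):=+\infty$ otherwise, with the constraint $-y\le0$. This $f$ is lower semicontinuous and quasiconvex, and $S=\mathbb R\times\{0\}$. Its Fréchet and Clarke–Rockafellar subdifferentials at $(x,0)$ equal $\{0\}\times[e^x,+\infty)$. So $\rho_0$ would be bounded above by a multiple of $e^{-x}$, which is impossible for a positive concave function on $\mathbb R$.

We end this section with a quasiconvex counterpart of Theorem 3.3 of Son and Dinh (2008). It needs no constraint qualification, and no solution has to be known.

**Corollary 3.1** *Let $f$ be locally Lipschitz, and suppose that $0\notin\partial f(z)$ for at least one $z\in S$. Then, for every minimizing sequence $(x_n)\subset A$,*

$$
S=\big\{x\in A\mid\exists u\in\partial f(x)\setminus\{0\}\text{ with }\langle u,x_n-x\rangle\ge0\text{ for all }n\big\}.
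$$

*Proof* If $x$ belongs to the right-hand side, then $f(x)\le f(x_n)$ for all $n$ by Lemma 2.1(ii). So $x\in S$.

Conversely, the continuous convex function $f^\circ(z;\cdot)$ attains its minimum over $A-z$ at $0$. By the convex sum rule, there is $u_0\in\partial f(z)$ with $-u_0\in N_A(z)$. Apply Theorem 3.1 with $A$ in place of $C$ and with $T=\emptyset$. For $x\in S$, the functional $u:=u_0/\rho_0(x)$ is nonzero, belongs to $\partial f(x)$, and satisfies $-u\in N_A(x)$. □

For a continuously differentiable quasiconvex function on an open convex subset of $\mathbb R^n$, the second paragraph of this proof recovers Ivanov's dichotomy.

## 4 Regular programs

Theorem 3.1 follows one multiplier along $S$. We now compare the whole sets $M(x)$, under the following condition.

**(R)** If $f$ is not convex, then $f$ is regular at $x$ and $0\notin\partial f(x)$ for every $x\in S$. The same holds for each nonconvex $f_t$ at every $x\in S$ with $f_t(x)=0$.

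Suppose, for instance, that the constraints are convex and that $f$ is semi-convex in the sense of Mifflin (1977) on an open convex set containing $C$, as in Sect. 4 of Son and Dinh (2008). Extend $f$ by $+\infty$ outside that set. Such a function is regular and quasiconvex, and its stationary points are global minimizers. So (R) holds unless the solutions already minimize $f$ without constraints.

For $x\in S$ and $y\in\mathbb R^T$, put

$$
\sigma_M(x,y):=\sup_{\lambda\in M(x)}\sum_{t\in T}\lambda_ty_t\in[-\infty,+\infty].
$$

**Theorem 4.1** *Assume* (R).

(a) *The family of supports $\{T(\lambda)\mid\lambda\in M(x)\}$ is the same for all $x\in S$.*

(b) *Let $x',x''\in S$, $0<\theta<1$ and $x=\theta x'+(1-\theta)x''$. Then every $\lambda\in M(x)$ is a convex combination, with positive coefficients, of some $\lambda'\in M(x')$ and some $\lambda''\in M(x'')$. Consequently, $\sigma_M(\cdot,y)$ is quasiconvex on $S$ for each $y$.*

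(c) *If all $f_t$, $t\in T$, are convex, then $\sigma_M$ is quasiconvex on $S\times\mathbb R^T$.*

*Proof* Under (R), Theorem 3.1 applies to every multiplier at every solution. This gives (a).

(b) Apply Theorem 3.1 at $x$ to $\lambda$ and to corresponding $u_i$ and $w$. Let $i\in I$ be such that $f_i$ is not convex, and take $a_i,b_i$ from the proof of that theorem. By (10), condition (R) applies to $f_i$ at every point of $S$. Lemma 3.2(iii)–(v) then gives $a_i\le b_i<+\infty$ on $S$, and $a_i(x)\le1\le b_i(x)$. By concavity of $a_i$ and convexity of $b_i$,

$$
\theta a_i(x')+(1-\theta)a_i(x'')\le1\le\theta b_i(x')+(1-\theta)b_i(x'').
$$

So there are $r_i'\in K_i(x')$ and $r_i''\in K_i(x'')$ with

$$
\theta r_i'+(1-\theta)r_i''=1.\tag{14}
$$

For convex $f_i$, put $r_i'=r_i''=1$. In all cases, $u_i\in r_i'\,\partial f_i(x')$ and $u_i\in r_i''\,\partial f_i(x'')$.

Define $\lambda_t':=\lambda_tr_t'/r_0'$ and $\lambda_t'':=\lambda_tr_t''/r_0''$ for $t\in T(\lambda)$, and let the other components be zero. By (8) and (10), $\lambda'\in M(x')$ and $\lambda''\in M(x'')$. By (14),

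$$
\lambda=\theta r_0'\,\lambda'+(1-\theta)r_0''\,\lambda'',\qquad\theta r_0'+(1-\theta)r_0''=1.
$$

(c) Now $r_t'=r_t''=1$ for $t\in T(\lambda)$, so $\lambda=r_0'\lambda'=r_0''\lambda''$. For $y',y''\in\mathbb R^T$,

$$
\begin{aligned}
\sum_t\lambda_t\big(\theta y_t'+(1-\theta)y_t''\big)
&=\theta r_0'\sum_t\lambda_t'y_t'+(1-\theta)r_0''\sum_t\lambda_t''y_t''\\
&\le\max\{\sigma_M(x',y'),\sigma_M(x'',y'')\}.
\end{aligned}
$$

Taking the supremum over $\lambda\in M(x)$ proves (c). □

For a convex program, the map $M$ is constant on $S$. The next theorem shows how much freedom a quasiconvex objective allows. No continuity of the given map $\Lambda$ is assumed.

**Theorem 4.2** *Let $U\subset\mathbb R^n$ be nonempty, open and convex. For each $x\in U$, let $\Lambda(x)$ be a nonempty compact convex subset of $\mathbb R^m_+\setminus\{0\}$. The following are equivalent.*

(i) *There is a problem* (P) *on $\mathbb R^n\times\mathbb R^m$, with $m$ convex constraint functions, that satisfies* (R) *and has $S=U\times\{0\}$ and $M(x,0)=\Lambda(x)$ for all $x\in U$.*

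(ii) *The function $\sigma(x,y):=\max_{\lambda\in\Lambda(x)}\langle\lambda,y\rangle$ is quasiconvex on $U\times\mathbb R^m$.*

*Proof* Theorem 4.1(c) shows that (i) implies (ii). Assume (ii). Let $f:=\sigma$ on $U\times\mathbb R^m$ and $f:=+\infty$ elsewhere.

We first prove that $f$ is locally Lipschitz. Use maximum norms, and write $\mathbf 1:=(1,\dots,1)$. Let $Q\subset U$ be a closed cube with centre $x_0$ and radius $2\delta$. A quasiconvex function on $Q$ is bounded above by its largest value at a vertex. Hence there are $R,\kappa>0$ with

$$
\sigma(x,\mathbf 1)\le R,\qquad\sigma(x,-\mathbf 1)\le-\kappa\qquad\text{for all }x\in Q.
$$

In particular, $\sigma(x,\cdot)$ is $R$-Lipschitz for $x\in Q$.

Take distinct $x,x'$ within distance $\delta/2$ of $x_0$. Put $\varepsilon:=\|x'-x\|/\delta\le1$ and $x'':=x+(x'-x)/\varepsilon$. Then $x''\in Q$ and $x'=(1-\varepsilon)x+\varepsilon x''$. For $\|y\|\le1$ and $y'':=-(R/\kappa)\mathbf 1$, we have

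$$
\sigma(x'',y'')\le-R\le\sigma(x,y).
$$

Quasiconvexity gives $\sigma(x',y+\varepsilon(y''-y))\le\sigma(x,y)$. Therefore

$$
\sigma(x',y)\le\sigma(x,y)+\varepsilon R(1+R/\kappa).
$$

By symmetry and homogeneity, there is $L$ such that

$$
|\sigma(x',y)-\sigma(x,y)|\le L\|x'-x\|\,\|y\|\tag{15}
$$

for all $x,x'$ near $x_0$ and all $y$. So $f$ is locally Lipschitz.

Next we compute $\partial f(x,0)$ for $x\in U$. Fix a direction $(h,k)$. For $(x',y')$ near $(x,0)$ and small $s>0$, sublinearity in $y$ and (15) give

$$
\frac{f(x'+sh,y'+sk)-f(x',y')}{s}\le L\|h\|\,\|y'\|+\sigma(x'+sh,k).
$$

Hence $f^\circ((x,0);(h,k))\le\sigma(x,k)$. On the other hand, $f(x+sh,sk)/s=\sigma(x+sh,k)\to\sigma(x,k)$ as $s\downarrow0$. Thus $f$ is regular at $(x,0)$, and

$$
\partial f(x,0)=\{0\}\times\Lambda(x).\tag{16}
$$

This set does not contain $0$.

It remains to choose the constraints. Let $e_t$ be the $t$-th unit vector of $\mathbb R^m$. The set $T_0:=\{t\mid\sigma(x,e_t)=0\}$ does not depend on $x\in U$. Indeed, any $x'\in U$ can be written as $(1-\varepsilon)x+\varepsilon x''$ with $x''\in U$ and $0<\varepsilon<1$. If $\sigma(x,e_t)=0$, then

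$$
0\le\sigma\big(x',(1-\varepsilon)e_t\big)\le\max\{\sigma(x,e_t),\sigma(x'',0)\}=0.
$$

Put $C:=\{(x,y)\mid y_t=0\text{ for }t\in T_0\}$. Let $f_t:=-1$ for $t\in T_0$, and $f_t(x,y):=-y_t$ for $t\notin T_0$. At a feasible point with $x\in U$, we have $f(x,y)\ge0$, with equality exactly when $y=0$. Hence $S=U\times\{0\}$, and (R) holds.

By (16), $\lambda\in M(x,0)$ if and only if $\lambda$ vanishes on $T_0$ and agrees outside $T_0$ with an element of $\Lambda(x)$. Since all elements of $\Lambda(x)$ vanish on $T_0$, we get $M(x,0)=\Lambda(x)$. □

*Example 4.1* Let $m=1$, and write $\Lambda(x)=[1/b(x),1/a(x)]$ with $0<a\le b<+\infty$. The sublevel sets of $\sigma$ are $\{y\le\beta a(x)\}$ for $\beta\ge0$ and $\{y\le\beta b(x)\}$ for $\beta<0$. By Theorem 4.2, these intervals are the multiplier sets of a program as in (i) exactly when $a$ is concave and $b$ is convex. So the properties found in Lemma 3.2 are, in this case, the only restrictions on the multipliers.
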